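# Heuristic Search with Polynomially Many Backups and Linear Memory for Stochastic Shortest Path MDPs with Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolobov, Mausam, Weld, and Geffner (2011) showed that their heuristic search scheme FRET, started from an admissible heuristic, converges to the optimal value function of a generalized stochastic shortest path (GSSP) MDP. Their theorem excludes positive rewards that can be collected forever, and it gives no rate. FRET can in fact need a number of Bellman backups exponential in the size of the problem's description.

We remove both limitations while keeping memory linear in the number of expanded states. Our algorithm, FRENT (Find, Revise, Eliminate Near-Traps), solves every finite goal-oriented MDP that has a real-valued admissible heuristic. It returns an $\varepsilon$-optimal proper policy, or reports that no proper policy exists, after $O(n^9L)$ backups, and it stores $O(L)$ bits per expanded state. Here $n$ is the number of expanded states, and $L$ is logarithmic in $n$, the rewards, the horizon, and $1/\varepsilon$. Neither bound depends on the number of actions. On rational inputs, FRENT finds an exactly optimal policy with polynomially many backups.

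## Introduction

Heuristic search algorithms for MDPs, such as LAO\* (Hansen and Zilberstein 2001) and LRTDP (Bonet and Geffner 2003), are attractive chiefly because of their modest use of memory. They expand only the states that an admissible heuristic makes look promising, they need only a few numbers for each, and they improve these numbers by Bellman backups.

These algorithms were designed for stochastic shortest path (SSP) problems, in which avoiding the goal forever is infinitely costly. Kolobov et al. (2011) extended heuristic search to GSSPs, which may contain *traps*, goal-free regions where the agent can circulate at no cost. Their algorithm FRET alternates backups with trap elimination, and their main result (Theorem 2 of that paper) is its convergence on GSSPs. Later work treated unavoidable dead ends (Kolobov, Mausam, and Weld 2012), looked for traps in a single greedy policy (Steinmetz, Hoffmann, and Buffet 2016), and collapsed end components during simulation (Brázdil et al. 2014).

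Two difficulties remain. Consider an electric vehicle that circles a hilly block until a parking space opens. It spends energy uphill and recovers some downhill, so a positive reward lies on a cycle. The problem is not a GSSP, although no lap makes a profit. Moreover, if spaces open rarely, the block is *almost* a trap. Trap elimination ignores it, and the number of backups grows in proportion to the expected waiting time.

General rewards are well understood when the whole state space is available (Bertsekas and Yu 2016; Baier et al. 2018; Guillot and Stauffer 2020). Slow convergence can be avoided by handing the expanded states to a linear programming solver, as in i-dual (Trevizan et al. 2016). However, the usual polynomial-time solvers store a matrix, and so give up the economy of a value table. Among backup-based methods with linear memory, the best bound we know is subexponential and holds only for Markov chains (Chatterjee et al. 2025).

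We show that generality, polynomial convergence, and linear memory can be had together. Our contributions are as follows:

- We present FRENT and prove that it converges on every finite goal-oriented MDP whose optimal values are less than $+\infty$. Both conditions in the GSSP definition are dropped. Outside this class, no real-valued admissible heuristic exists.
- We prove that FRENT needs $O(n^9L)$ backups and $O(nL)$ bits, where $L=\log_2(2nRH/\varepsilon)$ (Theorem 7). Here $R$ bounds the rewards and the heuristic, and $H$ bounds the expected duration of an optimal policy. FRET needs $\Omega(H\log(1/\varepsilon))$ backups even for $n=2$. To our knowledge, no earlier algorithm that accesses an MDP through backups combines a polynomial bound with linear memory, even for discounted MDPs.
- We show that FRENT finds exactly optimal policies for rational inputs with polynomially many backups (Corollary 8), and that the linear dependence on $L$ is optimal for deterministic algorithms (Theorem 10).

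## Background

**MDPs.** A goal-oriented MDP is a tuple $M=\langle\mathcal S,\mathcal A,\mathcal T,\mathcal R,g,s_0\rangle$. It has finitely many states, a finite nonempty set of actions in each state, transition probabilities $\mathcal T(s,a,u)$, and real rewards $\mathcal R(s,a)$. The goals are merged into one absorbing, reward-free state $g\ne s_0$. We assume that all states are reachable from $s_0$. Value functions vanish at $g$.

Policies may be randomized and history-dependent. We call a stationary deterministic policy *simple*. A policy $\pi$ is *proper at $s$* if its expected number of steps from $s$ to $g$, denoted $h^\pi(s)$, is finite. For stationary policies, this is the same as reaching $g$ with probability 1. The expected total reward of such a policy is $V^\pi(s)$, and

$$V^*(s)=\sup\{V^\pi(s):\pi\text{ is proper at }s\}.$$

A state is *solvable* if some policy is proper at it. Otherwise it is a *dead end*, and $V^*(s)=-\infty$. A heuristic $V_0:\mathcal S\to\mathbb R$ is *admissible* if $V_0\ge V^*$.

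**SSPs and GSSPs.** In an SSP, some simple policy is proper everywhere, and each simple policy that is not proper everywhere has total reward $-\infty$ from some state. We use the following theorem of Bertsekas and Tsitsiklis (1991). In an SSP, the Bellman equation

$$V(s)=\max_a Q^V(s,a),\qquad Q^V(s,a)=\mathcal R(s,a)+\sum_u\mathcal T(s,a,u)V(u),$$

has a unique real solution, and this solution is the value of a simple policy that is proper everywhere.

A GSSP satisfies two weaker conditions: (1) $s_0$ is solvable, and (2) the expected sum of the positive rewards is finite for every policy and every starting state.

**Backups and Memory.** A *backup* takes a state $s$ and a function $V:\mathcal S\to\mathbb R\cup\{-\infty\}$. It returns $\max_aQ^V(s,a)$ and a maximizing action with its outcome distribution. Ties are broken by a fixed rule, so repeating a backup repeats its answer. The maximization may be done by enumeration or, for implicitly given action sets, by any other routine.

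The model and the heuristic are read-only. Arithmetic on their numbers is taken to be exact, and its scratch space is not charged. FRENT does such arithmetic only inside backups and when it converts the returned probabilities to rounded weights. All the numbers it keeps are counted in bits.

**Faster Algorithms.** Value iteration can converge exponentially slowly (see, e.g., Haddad and Monmege 2018). Chatterjee et al. (2025) reduce the exponent to $O(\sqrt{|\mathcal S|})$ for Markov chains. They ask for a polynomial-time preprocessing after which subexponentially many updates suffice for MDPs. We obtain polynomially many, although FRENT reorganizes the states between backups rather than in one preprocessing pass.

Cutting-plane methods (Vaidya 1996) need polynomially many backups but store on the order of $n^2$ numbers. The randomized solver of Liu, Nguyen, and Yang (2025) uses space near-linear in the larger dimension of an explicit linear program, which for an MDP is the number of state-action pairs. For general convex sets, with separation oracles whose answers may vary over time, deterministic algorithms with substantially subquadratic memory need a power of $1/\varepsilon$ queries over a wide range of accuracies (Blanchard 2024). Our proof relies on a property that general convex sets lack, closure under pointwise minimum.

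## Bounded-Value Stochastic Shortest Path MDPs

We first identify the largest class on which a real-valued admissible heuristic is available.

**Definition** A *bounded-value stochastic shortest path* (BSSP) MDP is a goal-oriented MDP with $V^*(s)<+\infty$ for all $s$.

**Definition** A *positive class* is a goal-free recurrent class of a simple policy whose mean reward under its stationary distribution is positive.

The next lemma is essentially known (Bertsekas and Yu 2016; Guillot and Stauffer 2020). We prove the form we need by the step penalty that Bertsekas and Yu use.

**Lemma 1.** *$M$ is a BSSP if and only if every positive class consists of dead ends. In that case, some simple policy $\pi^*$ is proper and optimal at every solvable state.*

*Proof.* Suppose a positive class contains a solvable state $x$. An excursion from $x$ back to $x$ within the class has finite expected length and positive expected reward. Making many excursions and then following a proper policy shows that $V^*(x)=+\infty$.

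Now suppose every positive class consists of dead ends. Keep only the solvable states and the actions whose outcomes are all solvable. A proper policy almost surely uses nothing else. Each remaining state has a path to $g$, so choosing in each state an action with an outcome closer to $g$ gives a simple proper policy.

Subtract $\eta>0$ from all rewards outside $g$. Every goal-free recurrent class now has negative mean reward, so the result is an SSP. Let $\pi_\eta$ be a simple proper policy whose penalized value $V_\eta$ solves its Bellman equation. Summing the Bellman inequalities along any policy $\pi$ proper at $s$ gives

$$V^\pi(s)-\eta h^\pi(s)\le V_\eta(s)\le V^{\pi_\eta}(s).$$

Some simple policy $\pi^*$ equals $\pi_\eta$ along a sequence $\eta\to0$. Hence $V^\pi(s)\le V^{\pi^*}(s)<\infty$. $\square$

We fix such a $\pi^*$ and define the *horizon* $H^*$ as the maximum of 1 and the numbers $h^{\pi^*}(s)$ over solvable $s$.

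Two small examples show why a new algorithm is needed.

- *FRET may fail on a BSSP.* Let $s_0$ lead to $s_1$ with reward $1$, and $s_1$ to $s_0$ with reward $-1$. Give $s_0$ a second action that leads to $g$ with reward 0. Then $V^*=(0,-1)$. The admissible function $(2,1)$ solves the Bellman equation and has the trap $\{s_0,s_1\}$. FRET assigns both states the value of the best exit, producing $(0,0)$. Backing up $s_0$ then gives $(1,0)$, another solution with the same trap. This can repeat forever.
- *FRET may be exponentially slow on an SSP.* Give each of $s_0,s_1$ one action, with reward $1/(2H)$, that leads to $g$ with probability $1/H$ and otherwise to the other state. Then $V^*=(1/2,1/2)$, $H^*=H$, and there are no traps. A backup replaces the error at one state with $1-1/H$ times the error at the other. Starting from $V_0=(1,1)$, both errors are at least $\frac12(1-1/H)^t$ after $t$ backups. For $H\ge2$ and $\varepsilon\le1/4$, accuracy $\varepsilon$ therefore takes $\Omega(H\log(1/\varepsilon))$ backups, although the problem has an $O(\log H)$-bit description.

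The second example applies to every method that changes values only by backups and by eliminating traps or end components.

## The FRENT Framework

FRENT grows a set of expanded states in the manner of LAO\*. It solves the problem on these states while maintaining a spanning tree, whose short edges join states with tightly coupled values.

- *The Find step* uses backups to locate a violated Bellman inequality.
- *The Revise step* reduces the violation by shifting the values of entire subtrees, each on its own scale.
- *The Eliminate Near-Traps step* runs after a fixed number of revisions. It picks a pair of states that carried much of the revision weight and joins them by a shorter edge.

Alternating first-order steps with rescaling comes from Dunagan and Vempala (2008) and Chubanov (2015). Cutting with the best objective value found so far comes from the ellipsoid method (Grötschel, Lovász, and Schrijver 1988). Shifts of whole sets of states appear in FRET, in adaptive aggregation (Bertsekas and Castañon 1989), and, along the cuts of a spanning tree, in the Laplacian solver of Henzinger et al. (2023). The new point is that, for MDPs, one edge exchange always suffices as a rescaling. A tree can therefore replace the matrix that rescaling methods accumulate.

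**Parameters.** Let $R\ge1$ bound $|\mathcal R|$ and $|V_0|$. FRENT takes an accuracy $\varepsilon\le1$ and a horizon estimate $H\ge1$. By rounding, we may take all three to be powers of two. Set

$$\eta=\frac{\varepsilon}{2H},\qquad D=4RH,\qquad\lambda=\frac{\eta}{4D},\qquad\xi=\frac\eta4.$$

The expanded states are divided into a live set $E$ and a set $\mathit{Dead}$. All other non-goal states are *unexpanded*. We write $k=|E|$ and $N=E\cup\{g\}$. An action is *allowed* if none of its outcomes lies in $\mathit{Dead}$.

**Definition** The *partial problem* has the state set $N$ and the allowed actions. Its transition function $P_E$ redirects unexpanded outcomes to $g$, and its rewards are

$$r_E(s,a)=\mathcal R(s,a)+\sum_{u\text{ unexpanded}}\mathcal T(s,a,u)V_0(u).$$

**Definition** The *damped problem* is the partial problem with $\eta$ subtracted from each reward in $E$, each transition probability into $E$ multiplied by $1-\lambda$, and the remaining probability sent to $g$. Its optimal value function is $V^\circ$.

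We have $|r_E|\le2R$, so the damped rewards have magnitude at most $4R$. A backup of a function $W$ in the damped problem costs one backup in $M$. We apply the latter to the function equal to $(1-\lambda)W$ on $E$, to $-\infty$ on $\mathit{Dead}$, and to $V_0$ elsewhere, and then subtract $\eta$.

**Algorithm 1** FRENT

```
 1: E ← {s0};  Dead ← ∅
 2: while s0 ∉ Dead do
 3:    X ← the states of E that have no allowed action
 4:    if X = ∅ then
 5:       U ← Solve(damped problem)
 6:       π ← the policy greedy w.r.t. U in the damped problem
 7:       X ← {s ∈ E : U(s) < −D}
 8:       if X = ∅ then X ← the union of the goal-free recurrent
                            classes of π in the partial problem
 9:       if X = ∅ then
10:          if π reaches no unexpanded state from s0 then return π, U
11:          add to E one or more unexpanded states that π reaches from s0
12:    move X from E to Dead
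13: return "s0 is a dead end"
```

Line 8 can be implemented in linear memory with Tarjan's (1972) algorithm. To describe Solve, we need a few more definitions. For a function $V$ on $N$, let $\overline V$ be its average over $E$.

**Definition** A *row* is a triple $c=(s,r,P)$ consisting of a *source* $s\in N$, a reward $r$, and a distribution $P$ on $N$. Its *slack* at $V$ is

$$\sigma_c(V)=V(s)-r-\sum_uP(u)V(u).$$

Each action of the damped problem at a state of $E$ gives an *action row*. The *restart row with threshold $\theta$* has source $g$, reward $-\theta$, and the uniform distribution on $E$. When $V(g)=0$, its slack is $\theta-\overline V$.

**Definition** A function $V$ with $V(g)=0$ is *consistent* if all action rows have nonnegative slack at $V$. Let $K(\theta)$ be the set of consistent functions with $\overline V\le\theta$. The *width* of a pair $x,y\in N$ is

$$\rho_\theta(x,y)=\sup_{V,V'\in K(\theta)}\Big[\big(V(y)-V(x)\big)-\big(V'(y)-V'(x)\big)\Big].$$

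Width is symmetric in $x$ and $y$. It measures how uncertain their value difference still is. States that can reach each other for free, like those in a trap of FRET, have width 0. We think of states at small width as forming a *near-trap*.

**Definition** A *trap tree* is a spanning tree $\Gamma$ on $N$ whose edge lengths $\ell_e$ are powers of two. It is *valid for $\theta$* if $\rho_\theta(x,y)\le\ell_e$ for every edge $e=\{x,y\}$.

Let $C_e$ be the set of states that the edge $e$ separates from $g$. For $s\ne u$, let $\beta(s,u)$ be the largest edge length on the tree path between $s$ and $u$. Define

$$\varphi_{s,u}=\frac1{\beta(s,u)}\sum_{e\in\Gamma}\ell_e^2\,\big(\mathbf 1_{C_e}(s)-\mathbf 1_{C_e}(u)\big)\,\mathbf 1_{C_e}.$$

Adding $\varphi_{s,u}$ to a value function raises $s$ relative to $u$, mostly by stretching the long edges between them.

**Algorithm 2** Solve

```
 1: J ← the least power of two that is at least 16k³
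 2: U ← 4R/λ on E
 3: Γ ← the star centered at g, with all lengths equal to ℓ0,
        the least power of two that is at least 8kR/λ
 4: while every edge of Γ has length at least λξ/k do       // one round
 5:    W ← U, and save a copy of U
 6:    for t = 1, ..., J² do
 7:       back up every state of E at W, without changing W   // Find
 8:       if some greedy action has negative slack at W then
 9:          (s, r, P) ← the row of the first such action
10:       else
11:          U ← min(U, W);  (s, r, P) ← the restart row
12:       m ← Σ_{u≠s} P(u) β(s,u)                             // Revise
13:       for u ≠ s: w(u) ← P(u) β(s,u)/m, rounded down to a multiple of 1/J³
14:       W ← W + (1/J) Σ_{u≠s} w(u) φ_{s,u}
15:    x ← the most frequent source s in this round   // Eliminate Near-Traps
16:    replay lines 5–14 from the saved U, summing w over the steps with s = x
17:    y ← the node u ≠ x with the largest sum
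18:    replace a longest edge on the path from x to y
          by the edge {x,y} with length β(x,y)/2
19: return U
```

In line 12 we have $m>0$, because action rows put positive probability on $g$ and the restart row puts all its probability on $E$. Lines 12–14 do not use $r$, so the algorithm never needs the restart threshold. With subtree sums, these lines take $O(k)$ arithmetic operations, a constant number per backup. The replay in line 16 avoids keeping a counter for each of the roughly $k^2$ pairs.

**Example.** Take the slow two-state SSP of the previous section, ignore damping, and let $\theta=1/2+\Delta$. For $V\in K(\theta)$, both errors lie in $[0,2\Delta]$, and each is at least $1-1/H$ times the other. Hence $\rho_\theta(s_0,s_1)\le4\Delta/H$, whereas $\rho_\theta(s_0,g)\ge\Delta$. A tree that reflects these widths joins $s_0$ to $s_1$ by a short edge and attaches the pair to $g$ by a long one. Revise then moves the two values together on the scale $\Delta$ and adjusts their difference on the scale $\Delta/H$.

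## FRENT Convergence Proof

The proof has two parts. We first show that every round of Solve leaves the tree valid. Each round halves the product of the edge lengths, and a valid tree can have a very short edge only when $U$ is accurate. We then show that an accurate solution of the damped problem justifies every decision in Algorithm 1.

Backups in the damped problem are monotone and contract by a factor of at most $1-\lambda$. Thus $V^\circ$ is consistent, every consistent function is at least $V^\circ$, and $|V^\circ|\le4R/\lambda$.

The first lemma contains the structure specific to MDPs. It says that a pair of large width forces a large slack somewhere in $K(\theta)$.

**Lemma 2.** *The pointwise minimum of two consistent functions is consistent. Moreover, let $V,V'\in K(\theta)$, let $x\ne y$, and put $\delta=(V(y)-V(x))-(V'(y)-V'(x))$. There is a $Z\in K(\theta)$ such that*

$$\sigma_c(Z)\ge P(y)\,\delta$$

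*for every row $c=(x,r,P)$ with source $x$ that is an action row or the restart row with threshold $\theta$.*

*Proof.* Adding a constant to a function, including at $g$, changes no slack. Next, suppose a row with source $s$ has nonnegative slack at $F$ and at $F'$, and say $F(s)\le F'(s)$. Then $\min(F,F')$ agrees with $F$ at $s$ and is at most $F$ elsewhere. Its slack is therefore nonnegative too. This proves the first claim.

Put $Z_0=\min(V-V(x),\,V'-V'(x))$ and $Z=Z_0-Z_0(g)$. By the two observations above, the action rows and the restart row all have nonnegative slack at $Z$. Hence $Z\in K(\theta)$. We also have

$$Z_0(x)=0,\qquad Z_0\le V-V(x),\qquad Z_0(y)\le V(y)-V(x)-\delta.$$

So, for a row $c$ with source $x$, we get $\sigma_c(Z)=\sigma_c(Z_0)\ge\sigma_c(V)+P(y)\delta\ge P(y)\delta$. $\square$

Now consider one round that begins with a consistent function $U=U_1$ and a tree valid for $\overline{U_1}$. Line 11 runs only when $W$ is consistent. Thus $U$ stays consistent by Lemma 2, and it never increases. Let $\theta\le\overline{U_1}$ be the average of $U$ at the end of the round.

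Write $W_t$ for the value of $W$ at the start of step $t$. Write $c_t=(s_t,r_t,P_t)$, $m_t$, and $w_t$ for the objects chosen in that step. We assign the final threshold $\theta$ to every restart row of the round.

The next lemma says that the chosen rows have little total slack anywhere in $K(\theta)$. It is the usual regret bound for gradient descent (Zinkevich 2003), in a norm defined by the tree.

**Lemma 3.** *For every $Z\in K(\theta)$,*

$$\sum_{t=1}^{J^2}\frac{\sigma_{c_t}(Z)}{m_t}\le2kJ.$$

*Proof.* Root the tree at $g$. For a function $F$ with $F(g)=0$, let $\nabla_eF$ be its value at the child end of $e$ minus its value at the parent end. Define the inner product

$$\langle F,F'\rangle=\sum_{e\in\Gamma}\frac{\nabla_eF\;\nabla_eF'}{\ell_e^2}.$$

We have $F=\sum_e(\nabla_eF)\mathbf 1_{C_e}$, and $\nabla_e\mathbf 1_{C_{e'}}$ is 1 if $e=e'$ and 0 otherwise. Consequently,

$$\langle\varphi_{s,u},F\rangle=\frac{F(s)-F(u)}{\beta(s,u)},\qquad\|\varphi_{s,u}\|^2=\sum_{e\text{ on the path from }s\text{ to }u}\frac{\ell_e^2}{\beta(s,u)^2}\le k.\tag{1}$$

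Define the exact and the rounded directions

$$G_t=\sum_{u\ne s_t}\frac{P_t(u)\beta(s_t,u)}{m_t}\varphi_{s_t,u},\qquad\widehat G_t=\sum_{u\ne s_t}w_t(u)\varphi_{s_t,u}.$$

The $k$ exact weights sum to 1, and each is rounded down by at most $J^{-3}$. Hence $\|\widehat G_t\|\le\sqrt k$ and $\|G_t-\widehat G_t\|\le k^{3/2}J^{-3}$.

Every step satisfies $\sigma_{c_t}(W_t)\le0$. For an action row, this is the test in line 8. For a restart row, line 11 ensures that $\theta\le\overline{W_t}$. By (1),

$$\frac{\sigma_{c_t}(Z)}{m_t}\le\frac{\sigma_{c_t}(Z)-\sigma_{c_t}(W_t)}{m_t}=\langle G_t,Z-W_t\rangle.\tag{2}$$

Both $Z$ and $W_1=U_1$ lie in $K(\overline{U_1})$, so validity of the tree gives $\|Z-W_1\|^2\le k$. Since $W_{t+1}=W_t+\widehat G_t/J$,

$$\|Z-W_{t+1}\|^2\le\|Z-W_t\|^2-\frac2J\langle\widehat G_t,Z-W_t\rangle+\frac k{J^2}.$$

Summing over the $J^2$ steps yields $\sum_t\langle\widehat G_t,Z-W_t\rangle\le kJ$.

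Finally, $\|Z-W_t\|\le\sqrt k+J\sqrt k\le2J\sqrt k$ for all $t$. Replacing $\widehat G_t$ with $G_t$ thus changes the sum by at most

$$J^2\cdot k^{3/2}J^{-3}\cdot2J\sqrt k=2k^2\le kJ.$$

Together with (2), this proves the lemma. $\square$

**Lemma 4.** *The pair chosen in lines 15–17 satisfies $\rho_\theta(x,y)\le\beta(x,y)/2$. The tree produced in line 18 is valid for $\theta$.*

*Proof.* The node $x$ is the source in at least $J^2/(k+1)\ge J^2/(2k)$ steps. In each of them, the rounded weights sum to at least $1-kJ^{-3}\ge1/2$. There are $k$ candidates for $y$, so

$$\sum_{t:\,s_t=x}w_t(y)\ge\frac{J^2}{4k^2}.$$

Take any $V,V'\in K(\theta)$ with $\delta\ge0$, and let $Z$ be given by Lemma 2. Since $Z\in K(\theta)$, all terms in Lemma 3 are nonnegative. Keeping only those with source $x$, we obtain

$$2kJ\ge\sum_{t:\,s_t=x}\frac{P_t(y)\,\delta}{m_t}\ge\frac{\delta}{\beta(x,y)}\sum_{t:\,s_t=x}w_t(y)\ge\frac{\delta}{\beta(x,y)}\cdot\frac{J^2}{4k^2}.$$

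Thus $\delta\le8k^3\beta(x,y)/J\le\beta(x,y)/2$, which proves the first claim.

Exchanging an edge of the path from $x$ to $y$ for $\{x,y\}$ gives a spanning tree again. The new edge meets the validity condition by the first claim. The other edges still meet it because $K(\theta)\subseteq K(\overline{U_1})$. $\square$

**Theorem 5.** *Let $\Lambda=\log_2(2kR/(\lambda\xi))$. Solve returns a function $U$ with $V^\circ\le U\le V^\circ+\xi$. It performs $O(k^8\Lambda)$ backups and stores $O(k)$ numbers of $O(\Lambda)$ bits.*

*Proof.* *Validity.* The initial $U$ is consistent, since each action reaches $g$ with probability at least $\lambda$ and has reward at most $4R$. A function in $K(4R/\lambda)$ is at least $-4R/\lambda$ everywhere and has average at most $4R/\lambda$. Each of its entries therefore lies in a fixed interval of length $8kR/\lambda$, so the initial star is valid. By Lemma 4 and induction, the tree is valid for $\overline U$ after every round.

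*Accuracy.* Put $\tau=\xi/k$. At termination, some edge $\{x,y\}$ with $x\in E$ is shorter than $\lambda\tau$. Suppose that $\overline U\ge\overline{V^\circ}+\tau$. Every action row has slack at least $\lambda\tau$ at $V=V^\circ+\tau\mathbf 1_E$. Hence both $V$ and $V-\lambda\tau\mathbf 1_{\{x\}}$ lie in $K(\overline U)$. The width of $\{x,y\}$ is then at least $\lambda\tau$, contradicting validity. So $\sum_{s\in E}(U(s)-V^\circ(s))<\xi$, and every term of this sum is nonnegative.

*Backups.* Each round lowers $\sum_e\log_2\ell_e$ by exactly 1. At the start of a round, all $k$ lengths lie in $[\lambda\xi/k,\ell_0]$. There are thus at most $1+k\log_2(k\ell_0/(\lambda\xi))=O(k\Lambda)$ rounds. Including its replay, a round performs $2kJ^2=O(k^7)$ backups.

*Memory.* Solve stores the tree and a constant number of vectors indexed by $N$. The initial entries of $U$ are integers. Every increment of an entry of $W$ is an integer combination of numbers of the form $J^{-4}\ell_e^2/\beta(s,u)$. These are powers of two no smaller than $J^{-4}(\lambda\xi/k)^2/\ell_0$. Taking minima creates no new numbers. All entries of $U$ and $W$ therefore lie on one binary grid of spacing $2^{-O(\Lambda)}$.

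Moreover, $|U|\le4R/\lambda$ throughout. The entries of $\varphi_{s,u}$ have magnitude at most $k\ell_0$, so $|W|\le4R/\lambda+Jk\ell_0$. Thus $O(\Lambda)$ bits represent each value exactly. Weights and counters need $O(\log k)$ bits. $\square$

We turn to Algorithm 1. Let $p>0$ be a lower bound on the positive transition probabilities of $M$. Call $H$ *sufficient* in an iteration if

$$H\ge\min\{H^*,\;kp^{-k}\}.$$

We allow $H$ and $\varepsilon$ to be reset in each iteration. The second term then supplies a sufficient $H$ even when $H^*$ is unknown.

**Lemma 6.** *Consider an iteration of Algorithm 1 that reaches line 5. Suppose that $H$ is sufficient and that $\mathit{Dead}$ contains only dead ends. Let $E^+$ be the set of states in $E$ that are solvable in $M$.*

*(a) The partial problem has a simple policy $\mu$ that is proper on $E^+$, never leaves $E^+\cup\{g\}$, and has a value $v$ satisfying $v\ge V^*$ and $U\ge v-\varepsilon\ge-D$ on $E^+$.*

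*(b) If $U\ge-D$ on $E$, then the greedy policy $\pi$ satisfies $r_E^\pi+P_E^\pi U\ge U+\eta/2$ on $E$.*

*Proof.* (a) Restrict the partial problem to $E^+\cup\{g\}$ and to the actions whose outcomes in $M$ are all solvable. These actions are allowed, and they include those of $\pi^*$. Call the result $M^+$.

In $M^+$, the policy $\pi^*$ takes at most $H^*$ expected steps. Admissibility gives $V^*\le r_E^{\pi^*}+P_E^{\pi^*}V^*$ on $E^+$. Iterating this inequality shows that the value of $\pi^*$ in $M^+$ is at least $V^*$. If $H\ge H^*$, take $\mu=\pi^*$.

Otherwise, $H\ge kp^{-k}$. A positive class of $M^+$ would be a positive class of solvable states in $M$, so none exists. By Lemma 1, $M^+$ has a simple optimal proper policy $\mu$, whose value is again at least $V^*$. From each state, $\mu$ reaches $g$ within $k$ steps with probability at least $p^k$. Its expected duration is therefore at most $kp^{-k}$.

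In both cases, the expected duration $h$ of $\mu$ is at most $H$, and so $|v|\le2RH$. Put $Y=v-2\eta h$, which is at most $D$. From $v=r_E^\mu+P_E^\mu v$ and $h=1+P_E^\mu h$, we get

$$r_E^\mu-\eta+(1-\lambda)P_E^\mu Y=Y+\eta-\lambda P_E^\mu Y\ge Y\quad\text{on }E^+.$$

Iterating shows that $Y$ is at most the value of $\mu$ in the damped problem. Hence

$$U\ge V^\circ\ge Y\ge v-\varepsilon\ge-2RH-1\ge-D\quad\text{on }E^+.$$

(b) The policy $\pi$ is greedy and $U\ge V^\circ$, so

$$r_E^\pi-\eta+(1-\lambda)P_E^\pi U\ge V^\circ\ge U-\xi.$$

Therefore $r_E^\pi+P_E^\pi U\ge U+\eta-\xi-\lambda D=U+\eta/2$. $\square$

We can now prove the main result.

**Theorem 7.** *Let $M$ be a finite goal-oriented MDP with arbitrary real rewards, and let $V_0$ be a real-valued admissible heuristic. Let $n$ be the number of states that FRENT expands. Put $L=\log_2(2nRH/\varepsilon)$, using the largest $H$ and the smallest $\varepsilon$ of the run.*

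*FRENT halts after $O(n^9L)$ backups. It stores $O(nL)$ bits, besides the names of the expanded states and of one action for each. If $H$ is sufficient in every iteration, then the following hold.*

1. *FRENT reports that $s_0$ is a dead end if and only if it is one.*
2. *Otherwise, FRENT returns a simple policy $\pi$ proper at $s_0$. At every state $s$ that $\pi$ reaches from $s_0$,*
$$V^*(s)-\varepsilon\le U(s)\le V^\pi(s)\le V^*(s).$$
3. *A state other than $s_0$ is expanded only if it is reached from $s_0$ by a policy that is proper in the current partial problem and has value at least $V^*(s_0)-\varepsilon$ there.*

*Proof.* Every iteration except the last adds a state to $E$ or moves one to $\mathit{Dead}$. There are thus at most $2n$ iterations. Each makes at most one call to Solve, with $\Lambda=O(L)$, and $O(n)$ other backups. Theorem 5 gives both resource bounds.

We show by induction that $\mathit{Dead}$ contains only dead ends.

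- A state selected in line 3 risks entering a dead end under every action, so it is a dead end.
- A state selected in line 7 is a dead end by Lemma 6(a).
- For a class selected in line 8, Lemma 6(b) applies. Averaging that inequality under the stationary distribution of the class shows that its mean reward is at least $\eta/2$. No outcome leaves the class, so it is a positive class of $M$ itself. By Lemma 1, it consists of dead ends.

In particular, the report in line 13 is correct.

When line 10 is reached, $\pi$ has no goal-free recurrent class in the partial problem, so it is proper there. Iterating Lemma 6(b) shows that its value in the partial problem is at least $U$. Lemma 6(a) gives $U\ge V^*-\varepsilon$ on $E^+$, and the same inequality is trivial at dead ends. This proves statement 3.

If $\pi$ reaches no unexpanded state from $s_0$, it behaves identically in $M$ and in the partial problem on all the states it reaches. It is therefore proper at those states in $M$, and $V^\pi\ge U$ there. This proves statement 2. It also shows that a policy is returned only if $s_0$ is solvable, which completes statement 1. $\square$

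Statement 3 is the usual expansion criterion of admissible search, relaxed by $\varepsilon$. The bounds thus depend on the part of the state space that the heuristic leaves open, rather than on $|\mathcal S|$.

**Corollary 8.** *Let $M$ and $V_0$ be as in Theorem 7, with $s_0$ solvable.*

*(a) For $j=1,2,\dots$, run FRENT with $H=2^j$ and $\varepsilon=2^{-j}$. If run $j$ expands $n$ states, it takes $O(n^9(j+\log(nR)))$ backups. For all $j\ge\log_2H^*$, its values are within $2^{-j}$ of $V^*$ on the states its policy reaches. For all large $j$, that policy is optimal.*

*(b) Suppose that all probabilities, rewards, and heuristic values are integer multiples of $1/q$ for an integer $q\ge2$. Then FRENT finds an exactly optimal policy with $O(n^9(n\log q+\log R))$ backups.*

*Proof.* Part (a) follows from Theorem 7, since there are finitely many simple policies.

For (b), use in each iteration the least power of two $H\ge kq^k$ and the greatest power of two $\varepsilon\le(2q)^{-2k-2}$. Then $H$ is sufficient and $L=O(n\log q+\log R)$. In the last iteration, $V^\pi\ge U\ge v-\varepsilon$ on the states that $\pi$ reaches, where $v\ge V^*$ is given by Lemma 6(a).

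Each of $V^\pi$ and $v$ solves a nonsingular system $q(I-P)V=qr_E$ in at most $k$ unknowns. The matrix is integral and its rows have $\ell_1$-norm at most $2q$, so its determinant has magnitude at most $(2q)^k$. The right-hand side consists of multiples of $1/q$. By Cramer's rule, all entries of $V^\pi$ and $v$ have denominators at most $q(2q)^k$.

Two distinct such numbers differ by at least $q^{-2}(2q)^{-2k}>\varepsilon$. Hence $V^\pi\ge v\ge V^*$ on the states that $\pi$ reaches. $\square$

Part (a) is the direct counterpart of the convergence theorem for FRET. It needs no knowledge of the horizon or of the smallest probability.

## BSSP and Other MDP Classes

**GSSPs.** The new guarantee covers every problem covered by the theorem of Kolobov et al.

**Theorem 9.** *$GSSP\subsetneq BSSP$.*

*Proof.* In a positive class, some action with positive reward is executed infinitely often. GSSP condition (2) therefore rules out positive classes, and Lemma 1 gives the inclusion. Since $\pi^*$ is simple, $V^*$ is unchanged if only stationary policies are admitted. The cycle with rewards $1$ and $-1$ described earlier is a BSSP that violates condition (2). $\square$

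**Discounted MDPs.** A discount factor $\gamma$ can be modeled by moving to $g$ with probability $1-\gamma$ at each step. Then $H^*\le1/(1-\gamma)$, so the cost of FRENT is logarithmic in $1/(1-\gamma)$.

**MAXPROB MDPs.** To maximize the probability of reaching a target set, make all rewards 0. Give each target an action that leads to $g$ with reward 1, and give every state an action that quits to $g$ with reward 0. Any policy can be made proper by quitting after $t$ steps, and the resulting loss vanishes as $t\to\infty$. Thus $V^*$ is the maximal probability of reaching a target, and $V_0=1$ on non-goal states is admissible. Theorem 7 and Corollary 8 apply without any prior analysis of the state space.

## A Lower Bound on the Number of Backups

The factor $L$ in Theorem 7 is necessary, even with unlimited memory.

**Theorem 10.** *Let $t\ge1$, $\varepsilon=4^{-t-1}$, and $H=16^{t+1}$. Consider a deterministic algorithm that accesses the actions only through backups and estimates $V^*(s_0)$ to within $\varepsilon$. It needs more than $t=\Omega(L)$ backups on some SSP with one non-goal state, $R=1$, $V_0(s_0)=1$, and $H^*\le H$.*

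*Proof.* Let $(z,\alpha)$ denote an action that has reward $\alpha z$, leads to $g$ with probability $\alpha$, and otherwise stays at $s_0$. At $V(s_0)=x$, its Q-value is $x+\alpha(z-x)$. The optimal value is the largest available $z$.

An adversary starts with the action $a_0=(0,1/H)$ and the interval $I_0=[0,1]$. It breaks ties toward lower indices. A query at $-\infty$ then always returns $a_0$, so we may assume that queries are real.

Given the $i$th query $x_i$, the adversary lets $I_i$ be the top quarter of $I_{i-1}$ if $x_i$ is at most the midpoint of $I_{i-1}$, and the bottom quarter otherwise. Thus $I_i$ has length $4^{-i}$ and lies at distance at least $4^{-i}$ from $x_i$. The adversary adds the action $a_i=(z_i,4^{-i})$ with $z_i=\min I_i$, and answers with the best of $a_0,\dots,a_i$. After $t$ queries, define $a_{t+1}=(z_{t+1},4^{-t-1})$ with $z_{t+1}=\max I_t$.

We check that no action $a_j$ with $i<j\le t+1$ changes the $i$th answer. Note that $z_j\in I_i$.

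- If $x_i$ is below $I_i$, then $z_j-x_i\le2(z_i-x_i)$. Since $4^{-j}\le4^{-i}/4$, the action $a_j$ is strictly worse than $a_i$ at $x_i$.
- If $x_i$ is above $I_i$, then $0<x_i\le1+(x_i-z_j)\le2\cdot4^t(x_i-z_j)$. Hence $4^{-j}(x_i-z_j)>x_i/H$, and $a_j$ is strictly worse than $a_0$ at $x_i$.

The MDPs with and without $a_{t+1}$ therefore produce the same answers. Their optimal values differ by $4^{-t}>2\varepsilon$, so the estimate is wrong on one of them. $\square$

## Conclusion

We have extended the convergence guarantee for heuristic search from GSSPs to all finite goal-oriented MDPs with a real-valued admissible heuristic. We have also replaced convergence in the limit with a polynomial bound on the number of backups, while storing a constant number of values per expanded state. The main idea is to treat traps as a matter of degree and to record that degree in a spanning tree.

The results are theoretical, and we have not implemented FRENT. Its exponent in $n$ is large, and we do not claim that it is tight. Lowering it, for instance by ending rounds early or by reusing the tree after an expansion, is the natural next problem.
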